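\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Sp}{Span}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\Hom}{Hom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}_\sigma}
\newcommand{\one}{\mathbf{1}}

\title{On Universality Classes of Shallow Invariant Networks:\\ A Short Proof by Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

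\begin{abstract}
Weight sharing makes a neural network invariant, but it can also keep the network from approximating some invariant functions.
Pacini, Santin, Lepri and Trivedi described this loss for networks with one hidden layer: a continuous invariant function is approximable precisely when it solves a system of constant-coefficient differential equations determined by the architecture.
Their argument passes through the universal approximation theorem, a closure theorem for ridge functions, and the density of polynomial solutions among all weak solutions of the system.
We give a short, self-contained proof that invokes none of these results.
The moments of an invariant measure that annihilates the networks define equations of the system, and Taylor's formula shows that the measure then annihilates every solution.
The proof covers all continuous non-polynomial activations, all continuous invariant targets, and hidden layers with any number of orbits.
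\end{abstract}

\section{Introduction}

Equivariant architectures build a symmetry into a model by restricting its weights, and it is natural to ask which functions remain within reach after this restriction.
For shallow invariant networks, \citet[Theorem~13]{pacini2025} gave a complete answer.
The weight vectors available to the hidden units fill a finite union $L$ of linear subspaces.
A continuous invariant function $f$ is a locally uniform limit of networks if and only if $P(\partial)f=0$, in the sense of distributions, for every polynomial $P$ vanishing on $L$.
This is the central theorem of their paper. It underlies their discovery that two architectures can separate the same inputs and still approximate different functions.

Their proof has four steps.
First, the universal approximation theorem~\citep{leshno1993} replaces networks by symmetric sums of generalized ridge functions.
Second, a basis adapted to the orbits of the hidden layer and a computation with the Reynolds operator relate these to arbitrary sums of ridge functions.
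Third, a theorem from~\citet{pinkus2015} identifies the closure of the latter with the closure of the \emph{polynomial} solutions of the system.
Fourth, that closure is identified with the space of \emph{all} continuous weak solutions.
The density required in the fourth step is not proved in~\citep{pacini2025}. It can be deduced from the approximation theorem for general constant-coefficient systems~\citep[Theorem~7.6.14]{hormanderSCV}, a deep result in several complex variables.

We go from the networks to the equations directly, with no intermediate function spaces.
Take an invariant measure $\mu$ that annihilates all networks, and form its moment polynomials
\[
Q_k(w)=\int (w\cdot x)^k\,d\mu(x).
\]
Differentiating a smoothed neuron in the scale of its weight shows that $Q_k$ vanishes on $L$. Hence $Q_k(\partial)f=0$ for every solution $f$.
But $Q_k(\partial)f(0)/k!$ is exactly the $\mu$-integral of the $k$-th Taylor term of $f$.
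So $\int f\,d\mu=0$ when $f$ is entire, and one mollification estimate gives the same conclusion when $f$ is only continuous.
The Hahn--Banach theorem finishes the proof.

Our contributions are the following:
\begin{itemize}
\item We prove the characterization in full (Theorem~\ref{th:main}) from two short lemmas (Lemmas~\ref{lem:moments} and~\ref{lem:taylor}), using only textbook real analysis.
\item We allow arbitrary spaces of readout weights, and make explicit the convention on unused hidden units that the original statement needs (Remark~\ref{rmk:scope}).
\item We deduce that universality classes are ordered exactly as the sets $L$ are (Corollary~\ref{cor:compare}). This recovers the strict inclusions of~\citep{pacini2025} by inspection (Proposition~\ref{prop:strict}).
\end{itemize}

\section{Related Work}

Theorem~\ref{th:main}, its setting and its application in Proposition~\ref{prop:strict} are due to \citet{pacini2025}; our contribution is the proof.
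Earlier universality theorems for invariant networks were obtained by averaging over the group~\citep{yarotsky2022,ravanbakhsh2020}, a device that we apply to a measure.
The subsequent work~\citep{pacini2026} studies how depth and readout layers restore universality.

Annihilating measures have been used for neural networks since \citet{cybenko1989}.
The link between ridge functions and polynomials vanishing on their directions goes back to \citet{vostrecov1961} and \citet{lin1993}; see also~\citep{pinkus1996,pinkus2015}.
Lemma~\ref{lem:moments} is a dual form of the argument of \citet{leshno1993}, who smooth the activation and differentiate in the weight.

Lemma~\ref{lem:taylor} belongs to the theory of mean value properties.
Following work of \citet{friedman1962}, \citet{zalcman1973} showed that the mean value property for a compactly supported measure is equivalent to a system of homogeneous differential equations determined by that measure.
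Our lemma is a case of one direction of his theorem, and we prove it from scratch.
The plan of smoothing a function and truncating its Taylor series is that of Weierstrass's proof of his approximation theorem, as recounted in~\citep{pinkus2005}.
In place of the Gaussian we use an $n$-fold convolution whose factors each absorb one derivative. This is the classical construction behind Ehrenpreis's cutoff functions; see~\citep[Sections~1.3--1.4]{hormanderI}.
All these ingredients are old, although we have not seen them combined in this way.

\section{Preliminaries}

\subsection{Groups and Equivariance}

Let a finite group $G$ act on finite sets $X$ and $Y$, and hence on $V=\R^X\cong\R^d$ and $W=\R^Y$ by permuting coordinates.
We call the elements of $Y$ \emph{hidden units}.
The fixed subspace $W^G$ consists of the vectors that are constant on each orbit, so it is spanned by the indicators $\one_O$ of the orbits $O\subseteq Y$.
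We view an equivariant linear map $A\in\Hom_G(V,W)$ as a matrix with rows $A_i\in\R^d$. Equivariance then reads
\begin{equation}
\label{eq:equiv}
A_{gi}\cdot gx=A_i\cdot x\qquad (g\in G,\ i\in Y,\ x\in V),
\end{equation}
or equivalently $A_{gi}=gA_i$.

\subsection{Shallow Networks and Universality Classes}

Throughout, $\sigma:\R\to\R$ is continuous and is not a polynomial.
As in~\citep[Equation~(1)]{pacini2025}, a layer space has its linear part in a prescribed subspace and has an arbitrary invariant bias.
Thus the layer spaces $M\subseteq\Aff_G(V,W)$ and $N\subseteq\Aff_G(W,\R)$ have the form
\[
M=\{x\mapsto Ax+\beta \mid A\in\lambda(M),\ \beta\in W^G\},\qquad
N=\{z\mapsto a\cdot z+c\mid a\in\lambda(N),\ c\in\R\},
\]
where $\lambda(M)\subseteq\Hom_G(V,W)$ and $\lambda(N)\subseteq W^G$ are arbitrary linear subspaces.

\begin{definition}[Universality Classes]
A \emph{network} is a finite sum of functions of the form
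\begin{equation}
\label{eq:network}
x\mapsto c+\sum_{j\in Y}a_j\,\sigma(A_j\cdot x+\beta_j),
\qquad A\in\lambda(M),\ \beta\in W^G,\ a\in\lambda(N),\ c\in\R.
\end{equation}
The \emph{universality class} $\cU(M,N)$ is the closure of the set of networks in $\cC(V)$ under uniform convergence on compact sets.
\end{definition}

The number of summands is the width $h$ of~\citep{pacini2025}.
Networks form a vector space, and they are invariant by~\eqref{eq:equiv}.

\begin{definition}[Weight Sets]
For $i\in Y$, let $L_i=\{A_i\mid A\in\lambda(M)\}$.
Call $i$ \emph{active} if $a_i\neq0$ for some $a\in\lambda(N)$.
The \emph{weight set} of the architecture is
\[
L(M,N)=\{0\}\cup\bigcup_{i\text{ active}}L_i .
\]
\end{definition}

If $\phi^1,\dots,\phi^m$ is a basis of $\lambda(M)$, then $L_i=\Sp\{\phi^1_i,\dots,\phi^m_i\}$.
In the language of~\citep{pacini2025}, this is the row space of the $i$-th basis map.

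\begin{example}
\label{ex:layers}
Let $G=S_d$ act on $\R^d$ in the standard way, and write $\one=(1,\dots,1)$.
\begin{enumerate}
\item Convolutions of width one, $M_{\mathrm{conv}}$, have $W=\R^d$ and $\lambda(M_{\mathrm{conv}})=\Sp\{\mathrm{id}\}$. Here $L_i=\R e_i$.
\item PointNet layers, $M_{\mathrm{pn}}$, have $W=\R^d$ and $\lambda(M_{\mathrm{pn}})=\Sp\{\mathrm{id},\one\one^\top\}$. Here $L_i=\Sp\{e_i,\one\}$.
\item Regular layers are $M_{\mathrm{reg}}=\Aff_G(\R^d,\R^G)$. For any $w\in\R^d$, the rows $A_g=gw$ satisfy~\eqref{eq:equiv}, so every $L_g$ equals $\R^d$.
\end{enumerate}
\end{example}

\subsection{Measures and Derivatives}

A \emph{measure} is a finite signed Borel measure on a closed ball $B\subseteq\R^d$ centered at the origin.
By the Hahn--Banach and Riesz theorems, $f\in\cC(B)$ lies in the uniform closure of a linear subspace if and only if every measure on $B$ that annihilates the subspace also annihilates $f$.

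For a real polynomial $P$, we write $P(\partial)=P(\partial_1,\dots,\partial_d)$, and for $v\in\R^d$ we write $D_v=v\cdot\partial$.
Derivatives of continuous functions are distributional: $P(\partial)f=0$ means that $\int f\,P(-\partial)\theta\,dx=0$ for all $\theta\in\cC_c^\infty(\R^d)$.
Such an equation is preserved by locally uniform limits, and by convolution with functions in $\cC_c^\infty(\R^d)$.
We also recall that a continuous function on $\R$ is a polynomial if one of its distributional derivatives is zero.

\section{Main Results}

\subsection{Characterization of Universality Classes}

\begin{theorem}[{\citep[Theorem~13]{pacini2025}}]
\label{th:main}
Let $f\in\cC(V)$ be invariant.
Then $f\in\cU(M,N)$ if and only if $P(\partial)f=0$ for every polynomial $P$ that vanishes on $L(M,N)$.\footnote{The results of this section are proved together in Appendix~\ref{sec:proofs}.}
\end{theorem}

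The proof rests on two facts, neither of which involves the group.
For a measure $\mu$, define the \emph{moment polynomials}
\[
Q_k(w)=\int (w\cdot x)^k\,d\mu(x),\qquad k=0,1,2,\dots,
\]
where $Q_0$ is the constant $\mu(B)$.
The first fact produces equations from neurons.

\begin{lemma}
\label{lem:moments}
Let $L\subseteq\R^d$ be closed under scalar multiplication.
Suppose that, for each $w\in L$, the integral $\int\sigma(w\cdot x+b)\,d\mu(x)$ does not depend on $b\in\R$.
Then every $Q_k$ vanishes on $L$.
\end{lemma}

The second fact says that $\mu$ annihilates all solutions of these equations.

\begin{lemma}
\label{lem:taylor}
If $f\in\cC(\R^d)$ and $Q_k(\partial)f=0$ for all $k\ge0$, then $\int f\,d\mu=0$.
\end{lemma}

\subsection{Comparison of Universality Classes}

Applying Theorem~\ref{th:main} to sums of exponentials shows that a universality class determines its weight set.

\begin{corollary}
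\label{cor:compare}
For two architectures with the same group $G$ and the same input representation $V$,
\[
\cU(M,N)\subseteq\cU(M',N')\iff L(M,N)\subseteq L(M',N').
\]
\end{corollary}

\begin{remark}
\label{rmk:scope}
The statement in~\citep{pacini2025} takes the union of the $L_i$ over all hidden units, and its proof uses the sum readout $\lambda(N)=\R\one_Y$.
For this readout, as for $N=\Aff_G(W,\R)$, every unit is active and the two statements coincide.
For general $N$, inactive units must be left out: if $\lambda(N)=0$, all networks are constant, whatever $M$ is.
More precisely, the union over all units describes $\cU(M,\Aff_G(W,\R))$.
By Corollary~\ref{cor:compare}, it describes $\cU(M,N)$ exactly when it equals $L(M,N)$.
So Theorem~\ref{th:main} contains every case in which the original wording is valid.
\end{remark}

\section{Examples of Failure}

We now recover the main application of the theorem.
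For each layer space of Example~\ref{ex:layers}, let $I$ denote the space of all invariant affine readouts on its hidden representation.

\begin{prop}[{\citep[Propositions~9 and~16]{pacini2025}}]
\label{prop:strict}
For $d>2$,
\[
\cU(M_{\mathrm{conv}},I)\subsetneq\cU(M_{\mathrm{pn}},I)\subsetneq\cU(M_{\mathrm{reg}},I),
\]
although each of these classes separates any two distinct $S_d$-orbits.
\end{prop}

\begin{proof}
The three weight sets are $\bigcup_i\R e_i\subseteq\bigcup_i\Sp\{e_i,\one\}\subseteq\R^d$.
The first does not contain $\one$.
The second does not contain $(1,2,\dots,d)$, since each of its vectors has $d-1\geq2$ equal coordinates.
Corollary~\ref{cor:compare} gives the strict inclusions.
Since $P(\partial)e^{tx_i}=P(te_i)e^{tx_i}$, Theorem~\ref{th:main} places the functions $x\mapsto\sum_i e^{tx_i}$, $t\in\R$, in the smallest class.
Their values determine the multiset of coordinates of $x$.
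\end{proof}

\section{Limitations}

Like the original theorem, ours concerns finite groups, a single hidden layer with free invariant biases, and scalar outputs.
The proof is by duality, so it neither constructs the approximating networks nor bounds their width.
To approximate $f$ on a ball, it uses the equations on a larger ball. This is harmless for the classes $\cU(M,N)$, but it does not treat targets that solve the equations only on a given bounded domain.

\section{Conclusions}

The characterization of shallow invariant networks follows from reading the moments of a measure in two ways.
As polynomials, they vanish on the weights of the networks that the measure annihilates.
As differential operators, they compute the integrals of the Taylor terms of the target.
Symmetry enters only through one average of the measure.
A natural next step is to make the duality quantitative, so as to obtain approximation rates within a given universality class.

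\appendix

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Fix $k\ge0$ and $w\in L$.
Since $\sigma$ is not a polynomial, the distribution $\sigma^{(k+1)}$ is nonzero. So there is $\theta\in\cC_c^\infty(\R)$ with $(\sigma*\theta^{(k+1)})(0)\neq0$.
In other words, the smooth function $s=\sigma*\theta'$ has $s^{(k)}(0)\ne0$.
For every $t\in\R$, Fubini's theorem gives
\[
\int s(t\,w\cdot x)\,d\mu(x)=\int_{\R}\theta'(b)\left(\int\sigma(t\,w\cdot x-b)\,d\mu(x)\right)db=0,
\]
because the inner integral does not depend on $b$ and $\int\theta'=0$.
Differentiating $k$ times at $t=0$ yields $s^{(k)}(0)\,Q_k(w)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
Choose an even probability density $\kappa\in\cC_c^\infty(\R^d)$ with $\|D_v\kappa\|_{L^1}\le 1/3$ for all $v\in B$.
This is possible because replacing $\kappa(y)$ by $R^{-d}\kappa(y/R)$ divides these norms by $R$.
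Let $K$ be a closed ball centered at the origin that contains the support of $\kappa$, and let $C=\max_{B+K}|f|$.
Define
\[
\kappa_n(y)=n^d\kappa(ny),\qquad f_n=f*\underbrace{\kappa_n*\dots*\kappa_n}_{n\text{ factors}} .
\]
Each $f_n$ is smooth and satisfies $Q_k(\partial)f_n=0$ for all $k$.
The kernel $\kappa_n*\dots*\kappa_n$ is the density of the mean of $n$ independent samples from $\kappa$, so it is supported in $K$ and has second moment $O(1/n)$.
By Chebyshev's inequality and the uniform continuity of $f$ on $B+K$, we have $f_n\to f$ uniformly on $B$.

Let $v\in B$. Placing one derivative on each factor gives
\[
D_v^nf_n=f*D_v\kappa_n*\dots*D_v\kappa_n .
\]
Each $D_v\kappa_n$ is supported in $K/n$ and has $L^1$ norm at most $n/3$. Hence $|D_v^nf_n|\le C(n/3)^n$ on $B$.
Taylor's formula for $t\mapsto f_n(tv)$ on $[0,1]$, together with $n!\ge(n/e)^n$, now gives
\begin{equation}
\label{eq:taylor}
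\left|f_n(v)-\sum_{k=0}^{n-1}\frac{D_v^kf_n(0)}{k!}\right|\le\frac{C(n/3)^n}{n!}\le C\left(\frac e3\right)^n .
\end{equation}
Every term of the sum integrates to zero, since by the definition of $Q_k$,
\[
\int D_v^kf_n(0)\,d\mu(v)=\int\big((v\cdot\partial)^kf_n\big)(0)\,d\mu(v)=\big(Q_k(\partial)f_n\big)(0)=0 .
\]
So~\eqref{eq:taylor} implies $\left|\int f_n\,d\mu\right|\le C(e/3)^n\,|\mu|(B)$. As $e<3$, letting $n\to\infty$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Write $L=L(M,N)$. This set is a union of subspaces, so it is closed under scalar multiplication.

\emph{Necessity.}
Let $P$ vanish on $L$.
Every network is a linear combination of constants and of functions $\sigma(w\cdot x+b)$ with $0\ne w\in L$.
The operator $P(\partial)$ annihilates constants because $P(0)=0$.
Given $0\neq w\in L$, choose orthonormal coordinates whose first axis is $\R w$.
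Since $P$ vanishes on this axis, each of its monomials contains a variable other than the first, whereas $\sigma(w\cdot x+b)$ depends only on the first.
Hence $P(\partial)$ annihilates all networks, and therefore all their locally uniform limits.

\emph{Sufficiency.}
Suppose that $f$ satisfies the equations.
Let $B$ be any closed ball centered at the origin, and let $\mu$ be a measure on $B$ that annihilates all networks.
By Hahn--Banach and Riesz, it is enough to show that $\int f\,d\mu=0$.
The group preserves $B$, and averaging $\mu$ over $G$ does not change the integral of any invariant function. We may therefore assume that $\mu$ is invariant.

We check the hypothesis of Lemma~\ref{lem:moments}.
It holds for $w=0$, because constants are networks.
Any other $w\in L$ equals $A_i$ for some $A\in\lambda(M)$ and some active $i$.
Choose $a\in\lambda(N)$ with $a_i\ne0$, let $O$ be the orbit of $i$, and integrate the network~\eqref{eq:network} with $\beta=b\one_O$ and $c=0$.
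By~\eqref{eq:equiv} and the invariance of $\mu$ and $a$, all units in $O$ contribute equally, so
\[
0=|O|\,a_i\int\sigma(w\cdot x+b)\,d\mu(x)+\sum_{j\notin O}a_j\int\sigma(A_j\cdot x)\,d\mu(x).
\]
The last sum does not depend on $b$, so neither does the first integral.

By Lemma~\ref{lem:moments}, every $Q_k$ vanishes on $L$.
Hence $Q_k(\partial)f=0$ for all $k$, and Lemma~\ref{lem:taylor} gives $\int f\,d\mu=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compare}]
Write $L$ and $L'$ for the two weight sets.
If $L\subseteq L'$, the inclusion of classes is immediate from Theorem~\ref{th:main}.
Otherwise, pick $w\in L\setminus L'$ and consider the invariant function $f(x)=\sum_{g\in G}e^{gw\cdot x}$. For every polynomial $P$,
\[
P(\partial)f(x)=\sum_{g\in G}P(gw)\,e^{gw\cdot x}.
\]
The active units form a union of orbits, so $L$ is $G$-stable by~\eqref{eq:equiv}. Thus $f\in\cU(M,N)$ by Theorem~\ref{th:main}.
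For each of the finitely many subspaces that make up $L'$, choose a linear form that vanishes on it but not at $w$, and let $P$ be the product of the squares of these forms.
Then $P$ vanishes on $L'$, while $P(\partial)f(0)\ge P(w)>0$.
Hence $f\notin\cU(M',N')$.
\end{proof}

\begin{thebibliography}{15}

\bibitem[Pacini et~al.(2025)]{pacini2025}
M.~Pacini, G.~Santin, B.~Lepri, and S.~Trivedi.
\newblock On universality classes of equivariant networks.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2025. arXiv:2506.02293.

\bibitem[Leshno et~al.(1993)]{leshno1993}
M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken.
\newblock Multilayer feedforward networks with a nonpolynomial activation function can approximate any function.
\newblock \emph{Neural Networks}, 6:861--867, 1993.

\bibitem[Pinkus(2015)]{pinkus2015}
A.~Pinkus.
\newblock \emph{Ridge Functions}.
\newblock Cambridge Tracts in Mathematics 205. Cambridge University Press, 2015.

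\bibitem[H\"ormander(1990)]{hormanderSCV}
L.~H\"ormander.
\newblock \emph{An Introduction to Complex Analysis in Several Variables}.
\newblock Third edition. North-Holland, 1990.

\bibitem[Yarotsky(2022)]{yarotsky2022}
D.~Yarotsky.
\newblock Universal approximations of invariant maps by neural networks.
\newblock \emph{Constructive Approximation}, 55:407--474, 2022.

\bibitem[Ravanbakhsh(2020)]{ravanbakhsh2020}
S.~Ravanbakhsh.
\newblock Universal equivariant multilayer perceptrons.
\newblock In \emph{International Conference on Machine Learning}, pages 7996--8006, 2020.

\bibitem[Pacini et~al.(2026)]{pacini2026}
M.~Pacini, M.~Petrache, B.~Lepri, S.~Trivedi, and R.~Walters.
\newblock On universality of deep equivariant networks.
\newblock In \emph{International Conference on Learning Representations}, 2026. arXiv:2510.15814.

\bibitem[Cybenko(1989)]{cybenko1989}
G.~Cybenko.
\newblock Approximation by superpositions of a sigmoidal function.
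\newblock \emph{Mathematics of Control, Signals and Systems}, 2:303--314, 1989.

\bibitem[Vostrecov and Kreines(1961)]{vostrecov1961}
B.~A. Vostrecov and M.~A. Kreines.
\newblock Approximation of continuous functions by superpositions of plane waves.
\newblock \emph{Soviet Mathematics Doklady}, 2:1326--1329, 1961.

\bibitem[Lin and Pinkus(1993)]{lin1993}
V.~Ya. Lin and A.~Pinkus.
\newblock Fundamentality of ridge functions.
\newblock \emph{Journal of Approximation Theory}, 75:295--311, 1993.

\bibitem[Pinkus(1996)]{pinkus1996}
A.~Pinkus.
\newblock TDI-subspaces of $C(\mathbb{R}^d)$ and some density problems from neural networks.
\newblock \emph{Journal of Approximation Theory}, 85:269--287, 1996.

\bibitem[Friedman and Littman(1962)]{friedman1962}
A.~Friedman and W.~Littman.
\newblock Functions satisfying the mean value property.
\newblock \emph{Transactions of the American Mathematical Society}, 102:167--180, 1962.

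\bibitem[Zalcman(1973)]{zalcman1973}
L.~Zalcman.
\newblock Mean values and differential equations.
\newblock \emph{Israel Journal of Mathematics}, 14:339--352, 1973.

\bibitem[Pinkus(2005)]{pinkus2005}
A.~Pinkus.
\newblock Density in approximation theory.
\newblock \emph{Surveys in Approximation Theory}, 1:1--45, 2005. arXiv:math/0501328.

\bibitem[H\"ormander(1983)]{hormanderI}
L.~H\"ormander.
\newblock \emph{The Analysis of Linear Partial Differential Operators I}.
\newblock Springer, 1983.

\end{thebibliography}

\end{document}
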